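# Deterministic Pilot Tones and Binary Training with Nearly Optimal Block Restricted Isometry for Large-Array MIMO-OFDM Channels

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper studies MIMO-OFDM channels in which at most $S$ of $L$ delay taps are active, each tap being an arbitrary vector across the $N_T$ transmit antennas. A restricted isometry on such channels needs at least $S$ pilot tones per antenna, while deterministic guarantees based on coherence need about $S^2$. We show that this gap nearly closes for polynomially large arrays. For every fixed $\varepsilon\in(0,1/2]$, a deterministic polynomial-time algorithm selects $O((S/\delta^2)^{1+\varepsilon}N_T)$ distinct tones, shared by all antennas, and binary training vectors that give the two-sided block restricted isometry property with constant $\delta$. The assumptions are that the number $N_0$ of subcarriers is prime, $S\ge\max\{2,\log L\}$, and $(2S/\delta)^{C(\varepsilon)}\le N_T\le N_0^{1-\varepsilon}$. The constant $C(\varepsilon)$ is very large, so the result is asymptotic. The proof rests on a deterministic counterpart of the matrix Bernstein inequality.**

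***Index Terms*—Block sparsity, channel estimation, explicit constructions, MIMO-OFDM systems, restricted isometry property**

## I. Introduction

A multiple-input and multiple-output orthogonal frequency-division multiplexing (MIMO-OFDM) receiver learns the channel from training vectors sent on a set of pilot tones. Compressed sensing reduces the number of tones when the channel is sparse. Its standard guarantees follow from the restricted isometry property (RIP), which is usually obtained by drawing the pilots at random. A wireless standard, however, has to fix its pilots in advance.

Shakeri and Bajwa [1], extending the single-antenna scheme of [2], place the tones at the values of a polynomial and use them on all $N_T$ transmit antennas. Their RIP guarantee of order $S$ asks for at least a constant times $S^2N_T\log N_0$ evaluation points, and their training vectors remain random. They leave the analysis of deterministic training open and regard the factor $N_T$ as a drawback.

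We show that a large array can take the place of randomness. We work with channels that are sparse in delay and unrestricted in angle, as happens when co-located antennas see the same path delays [3], [4]. Such a channel has $SN_T$ unknown coefficients, and the appropriate form of the RIP is the block RIP [5].

Our main result, Theorem 1, is a fully deterministic design that has the block RIP with $O(S^{1+\varepsilon})$ tones per antenna for any fixed isometry constant. It requires a prime $N_0$, $S\ge\log L$, and $N_T$ between a large fixed power of $S$ and $N_0^{1-\varepsilon}$. The tones are again generated by polynomials, but the coefficients are read from the training vector that is sent on the tone. For a given delay support, few polynomials are bad. An uncertainty relation shows that no channel can place much energy on the training vectors that carry these polynomials, and a recursion controls the energy that remains.

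Regarding earlier work, Gaussian matrices have the block RIP with $O(SN_T+S\log L)$ rows [5], [6]. Guarantees through block coherence need on the order of $S^2$ rows per antenna when $L$ is large [7], [8]. One can also take the Kronecker product of an explicit RIP matrix with an identity. Bourgain *et al.* [9] lowered the exponent for such matrices slightly below $2$. Kümmerle and Mixon [10] recently reached $S^{3/2+o(1)}$ rows, for matrices that have a slowly growing aspect ratio and are not OFDM pilot matrices. We know of no earlier polynomial-time construction with polynomial block length and an exponent below $3/2$, even without the OFDM constraint. Derandomized matrix concentration [11], [12] handles a family of matrices given in advance, whereas here $\binom LS$ supports must be handled at once.

Several ingredients have precedents. The training vectors are binary chirps of the kind found in Kerdock codes [13]. Mutually unbiased bases were combined with randomness extractors in [14], [15]. There the number of bases is a higher power of the inverse error, and our recursion needs the two to be nearly proportional. Lemma 1 is a form of deterministic condensing of block sources by expander walks [16], [17]. It uses the point-line condenser of [18] and the powering construction of [19].

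*Notational Convention:* We write $[n]=\{0,\dots,n-1\}$. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, and $\preceq$ the semidefinite order. Logarithms are natural unless a base is shown.

## II. System Model

We use the sampled angle-delay model of [1], with $N_0$ subcarriers, $L\le N_0$ delay taps and $N_R$ receive antennas. A *design* consists of distinct tones $n_i\in[N_0]$ and training vectors $\mathbf x_i\in\mathbb R^{N_T}$, $i\in[N_{tr}]$, with $\sum_i\|\mathbf x_i\|^2=N_T$.

For each of the $N_R$ resolvable angles of arrival, the channel is a vector $\mathbf h=(\mathbf h_0,\dots,\mathbf h_{L-1})$ with blocks $\mathbf h_\ell\in\mathbb C^{N_T}$. After normalization, the receiver observes $\mathbf y=\mathbf X\mathbf h+\mathbf z$, where

$$(\mathbf X\mathbf h)_i=\sum_{\ell\in[L]}\omega^{n_i\ell}\,\mathbf x_i^T\mathbf A\mathbf h_\ell,\qquad \omega=e^{-2\pi\sqrt{-1}/N_0}. \tag{1}$$

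The noise is $\mathbf z\sim\mathcal{CN}(\mathbf 0,\sigma^2\mathbf I)$, where $\sigma^2$ is $N_T$ divided by the training energy. The matrix $\mathbf A$ is unitary. It is a Fourier matrix in [1], but our design does not depend on it. We call $\mathbf h$ *$S$-block-sparse* if at most $S$ of its blocks are nonzero.

## III. Compressive Channel Estimation

**Definition 1** (Block RIP [5])**.** The matrix $\mathbf X$ is $\mathrm{BRIP}(S,\delta)$, for $\delta\in(0,1)$, if every $S$-block-sparse $\mathbf h$ satisfies

$$(1-\delta)\|\mathbf h\|^2\le\|\mathbf X\mathbf h\|^2\le(1+\delta)\|\mathbf h\|^2. \tag{2}$$

This implies the ordinary RIP of order $S$ used in [1]. Let $\mathbf X_\ell$ be the $\ell$-th block of columns, and let $\|\mathbf h\|_{2,1}=\sum_\ell\|\mathbf h_\ell\|$. We estimate the channel with the block form of the Dantzig selector [20]:

$$\widehat{\mathbf h}\in\operatorname*{argmin}_{\mathbf h'}\|\mathbf h'\|_{2,1}\quad\text{s.t.}\quad\max_\ell\|\mathbf X_\ell^H(\mathbf y-\mathbf X\mathbf h')\|\le2\sigma\sqrt{N_T}. \tag{3}$$

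A standard averaging argument gives a benchmark for $N_{tr}$. Suppose (2) holds with $2\le S\le L$. The matrix $\mathbf X^H\mathbf X$ has trace $LN_T$, rank at most $N_{tr}$, and diagonal blocks of norm at most $2$. Its off-diagonal blocks therefore have total squared Frobenius norm at least $L^2N_T^2/N_{tr}-4LN_T$. Within any set of $S$ delays, the corresponding total is at most $\delta^2SN_T$. Averaging over these sets gives

$$\frac{N_{tr}}{N_T}\ge\left(\frac{\delta^2}{S-1}+\frac4L\right)^{-1}. \tag{4}$$

Thus, when $L\ge S/\delta^2$, every design needs $\Omega(S/\delta^2)$ tones per antenna.

## IV. Design of the Training Sequence and Selection of Pilot Tones

Fix an integer $t\ge5$ and define the constants

$$q=40t,\qquad U=300q,\qquad\kappa=1000^U.$$

Let $J\ge J_0(t)$ be an integer, where $J_0(t)$ is a sufficiently large constant. Put $m=J^t$, and let $p$ be the least prime with $p\ge m^3$. Then $p\le2m^3\le J^{4t}$.

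The design has $t$ levels. Level $j\in\{1,\dots,t\}$ has scale $\eta_j=\kappa^{3j}\lceil\log_2J\rceil$. We drop the index $j$ when discussing a single level.

### A. Training Sequence Design

For $u=1,\dots,U$, let $\mathbb K_u$ be the field with $2^{1000^u\eta}$ elements, and put $b_u=1000^{U-u}$. The fields grow with $u$, but all the spaces $\mathbb K_u^{b_u}$ have the same size $V=2^{\kappa\eta}$. Identify $[J]$ with a subset of each field, and fix nontrivial additive characters $\chi_u:\mathbb K_u\to\{\pm1\}$.

Let $\mathcal M_u$ be the set of pairs of $b_u\times b_u$ matrices over $\mathbb K_u$. For $a\in[J]$ and $Y=(Y_1,Y_2)\in\mathcal M_u$, define a vector indexed by $Z=(Z_1,Z_2)\in\mathcal M_u$:

$$w^u_{a,Y}(Z)=|\mathcal M_u|^{-1/2}\chi_u\big(\operatorname{tr}(aZ_1Z_2+Y_1^TZ_1+Y_2^TZ_2)\big). \tag{5}$$

For fixed $a$, these vectors form an orthonormal basis. We attach to (5) the *tag*

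$$c_u=(Y_1+aY_2)\,\mathbf v_u(a)\in\mathbb K_u^{b_u},\qquad \mathbf v_u(a)=(1,a,\dots,a^{b_u-1})^T. \tag{6}$$

Taking tensor products over $u$ gives, for each $a\in[J]$, an orthonormal basis $\{\mathbf w_{a,y}\}_{y\in[d]}$ of $\mathbb R^d$. Each basis vector has a tag sequence $(c_1,\dots,c_U)$. The dimension $d$ is a power of two, with $\log_2d=2\kappa\eta\sum_ub_u\le\kappa^2\eta$. The choice of scales therefore gives

$$p\le V_j,\qquad m\,d_1\cdots d_{j-1}\le V_j,\qquad d_*:=d_1\cdots d_t\le J^{O_t(1)}. \tag{7}$$

For $\mathbf a\in[J]^t$ and $\mathbf y\in\prod_j[d_j]$, put $\mathbf w_{\mathbf a,\mathbf y}=\bigotimes_{j=1}^t\mathbf w^{(j)}_{a_j,y_j}$.

Suppose $d_*\le N_T$. Let $N'$ be the least power of two with $N'\ge N_T$, and let $\{\mathbf f_{y_0}\}_{y_0\in[N'/d_*]}$ be the normalized Walsh basis of $\mathbb R^{N'/d_*}$. There is one pilot for each triple $(\mathbf a,\mathbf y,y_0)$, so $N_{tr}=mN'$. We number the pilots by

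$$i=\sum_{j=1}^t(a_j+Jy_j)\prod_{k<j}(Jd_k)+y_0\,m\,d_*\in[N_{tr}]. \tag{8}$$

The training vector $\mathbf x_i$ consists of the first $N_T$ entries of $m^{-1/2}\mathbf w_{\mathbf a,\mathbf y}\otimes\mathbf f_{y_0}$. Its entries are $\pm N_{tr}^{-1/2}$, and $\sum_i\mathbf x_i\mathbf x_i^T=\mathbf I$.

### B. Selection of Pilot Tones

At a given level, let $P$ be the least prime with $P\ge V$, so that $P\le 2V$. Regard the tags as elements of $\mathbb F_P$ through fixed injections. Define $\Gamma:\mathbb F_P^U\to\mathbb F_P^q$ by

$$\Gamma(c)=\sum_{k=1}^{100q}(c_{3k-1}-c_{3k}c_{3k-2})\,(1,c_{3k},\dots,c_{3k}^{q-1}). \tag{9}$$

Let $r$ be the largest even integer with $p^r\le P^q$, and note that $r=O_t(1)$. For the tag sequence $c$ of $\mathbf w_{a,y}$, read $\Gamma(c)$ as an integer in $[P^q]$. Its lowest $r$ digits in base $p$ are the coefficients of a polynomial $Q_{a,y}$ over $\mathbb F_p$ of degree less than $r$. The levels are combined by

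$$\theta_{\mathbf a,\mathbf y}=\sum_{j=1}^tQ^{(j)}_{a_j,y_j}\big(\langle a_1,\dots,a_{j-1}\rangle\big)\in\mathbb F_p, \tag{10}$$

where $\langle a_1,\dots,a_{j-1}\rangle=\sum_{k<j}a_kJ^{k-1}$.

We next choose base tones $s:\mathbb F_p\to[N_0]$ such that

$$\Big|\frac1p\sum_{x\in\mathbb F_p}\omega^{s(x)\ell}\Big|\le\frac1m,\qquad0<\ell<L. \tag{11}$$

This uses the method of conditional expectations, as in [21]. The values of $s$ are picked one at a time to minimize

$$\sum_{0<\ell<L}\Big(\cosh\frac{\operatorname{Re}z_\ell}{2m}+\cosh\frac{\operatorname{Im}z_\ell}{2m}\Big), \tag{12}$$

where $z_\ell$ is the sum of $\omega^{s(x)\ell}$ over the values picked so far. Finally, pilot $i$ is sent on the tone

$$n_i=s(\theta_{\mathbf a,\mathbf y})+\gamma i \bmod N_0, \tag{13}$$

where $\gamma\in[N_0]$ is chosen to make the tones distinct.

---
**Algorithm 1** Deterministic pilot tones and binary training

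1. Set $t=4+\lceil4/\varepsilon\rceil$.
2. Take the least $J\ge J_0(t)$ with $J^{t-4}\ge144\,\kappa^{2t}S/\delta^2$.
3. Form the training vectors from (5), and number them by (8).
4. Compute the tags (6), the polynomials $Q^{(j)}_{a,y}$ and the indices (10).
5. Choose the base tones greedily using (12).
6. Take the least $\gamma$ for which the tones (13) are distinct.
---

## V. Main Result and Discussion

We first prove an uncertainty relation for a single level. We then combine the levels into a deterministic matrix inequality, from which the block RIP follows.

### A. An Uncertainty Relation

The first lemma says that $\Gamma(c)$ can lie in a small set only if some tag is strongly constrained by the earlier tags.

**Lemma 1.** *Let $B\subset\mathbb F_P^q$ with $|B|\le P^{q-1}$. There are sets $A_u(c_1,\dots,c_{u-1})\subset\mathbb F_P$, each of size at most $V^{0.495}$, such that every $c\in\Gamma^{-1}(B)$ satisfies $c_u\in A_u(c_1,\dots,c_{u-1})$ for some $u$.*

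*Proof:* To the line in $\mathbb F_P^2$ with slope $\alpha$ and intercept $\alpha'$, associate the *step* $\alpha'(1,\alpha,\dots,\alpha^{q-1})$. The $k$-th summand of (9) is the step of the line with slope $c_{3k}$ through the point $(c_{3k-2},c_{3k-1})$.

The sum of a nontrivial character of $\mathbb F_P^q$ over these $P^2$ steps is $P$ times the number of roots of a nonzero polynomial of degree less than $q$. By Parseval's identity, for any $E,E'\subset\mathbb F_P^q$, the number of pairs of an element of $E$ and a line whose step takes it into $E'$ is at most

$$P^{2-q}|E||E'|+qP\sqrt{|E||E'|}. \tag{14}$$

Put $B_{100q}=B$. Working backwards, let $B_{k-1}$ consist of the elements from which more than $P^{1.01}$ lines step into $B_k$. If $|B_k|\le P^{q-1}$, then (14) gives

$$|B_{k-1}|\le q^2(P^{0.01}-1)^{-2}|B_k|\le P^{-0.01}|B_k|.$$

Hence $B_0$ is empty. If $\Gamma(c)\in B$, the partial sums $\Gamma_k$ of (9) must therefore satisfy $\Gamma_{k-1}\notin B_{k-1}$ and $\Gamma_k\in B_k$ for some $k$.

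Fix $c_1,\dots,c_{3k-3}$ with $\Gamma_{k-1}\notin B_{k-1}$. Let $\mathcal L$ be the set of lines that step from $\Gamma_{k-1}$ into $B_k$, so $|\mathcal L|\le P^{1.01}$. Put $K=V^{0.495}$, and call a point *rich* if it lies on more than $K$ lines of $\mathcal L$.

Stevens and de Zeeuw [22] proved that $n$ points and $n$ lines in $\mathbb F_P^2$ have $O(n^{22/15})$ incidences when $n=o(P^{15/11})$. For $n=\lfloor P^{1.01}\rfloor$, this bound is $O(P^{1.482})$. Any $\lfloor K^2\rfloor+1\le n$ rich points would give more than $K^3\ge(P/2)^{1.485}$ incidences. There are thus at most $K^2$ rich points.

Define three sets, each of size at most $K$:

- $A_{3k-2}$ consists of the abscissas shared by more than $K$ rich points.
- If $c_{3k-2}\notin A_{3k-2}$, then $A_{3k-1}$ consists of the ordinates of the rich points with abscissa $c_{3k-2}$.
- If $(c_{3k-2},c_{3k-1})$ is not rich, then $A_{3k}$ consists of the slopes of the lines of $\mathcal L$ through it.

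Take all remaining sets to be empty. Every triple whose line belongs to $\mathcal L$ has a coordinate in the corresponding set. ∎

The next lemma bounds a sum of projections that are pairwise almost orthogonal apart from exceptional pieces. The bound does not depend on the number of projections.

**Lemma 2.** *Let $\Pi_a$, $a\in[J]$, and $\Pi_{aa'}\preceq\Pi_a$, $a'\ne a$, be orthogonal projections. Suppose that $b\ge1$ and*

$$\sum_{a'\ne a}\Pi_{aa'}\preceq b\,\mathbf I,\qquad\|(\Pi_a-\Pi_{aa'})(\Pi_{a'}-\Pi_{a'a})\|\le\frac1J$$

*for all $a$ and all $a'\ne a$. Then $\|\sum_a\Pi_a\|\le10b$.*

*Proof:* Let $\Lambda=\|\sum_a\Pi_a\|$. There are vectors $f_a$ in the ranges of the $\Pi_a$ with $\sum_a\|f_a\|^2=1$ and $\|\sum_af_a\|^2=\Lambda$. Put $e_{aa'}=\Pi_{aa'}f_a$, so that $\sum_{a\ne a'}\|e_{aa'}\|^2\le b$. For $a\ne a'$,

$$\langle f_a,f_{a'}\rangle=\langle f_a-e_{aa'},f_{a'}-e_{a'a}\rangle+\langle e_{aa'},\Pi_af_{a'}\rangle+\langle\Pi_{a'}f_a,e_{a'a}\rangle-\langle e_{aa'},e_{a'a}\rangle.$$

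Sum the absolute values over $a\ne a'$. The first term contributes at most $1$, and the last at most $b$. Since $\sum_{a,a'}\|\Pi_af_{a'}\|^2\le\Lambda$, each middle term contributes at most $\sqrt{b\Lambda}$. Therefore

$$\Lambda\le2+b+2\sqrt{b\Lambda}\le2+3b+\Lambda/2,$$

which gives the claim. ∎

**Lemma 3** (Uncertainty relation)**.** *For each $a\in[J]$, let $\mathcal B_a$ contain at most a fraction $1/(2P)$ of the polynomials over $\mathbb F_p$ of degree less than $r$. Then*

$$\sum_{a\in[J]}\ \sum_{y:\,Q_{a,y}\in\mathcal B_a}\mathbf w_{a,y}\mathbf w_{a,y}^T\preceq\kappa\,\mathbf I. \tag{15}$$

*Proof:* Each polynomial arises from at most $2P^q/p^r$ elements of $\mathbb F_P^q$. Hence Lemma 1 applies to the preimage of $\mathcal B_a$, and gives sets $A_{a,u}(c_1,\dots,c_{u-1})$, which we pull back to $\mathbb K_u^{b_u}$.

Let $\Pi_a^u$ project onto the span of those $\mathbf w_{a,y}$ whose tags satisfy $c_u\in A_{a,u}(c_1,\dots,c_{u-1})$. The left side of (15) is at most $\sum_u\sum_a\Pi_a^u$. Since $10\sum_ub_u\le\kappa$, it suffices to verify the hypotheses of Lemma 2 for each fixed $u$, with $\Pi_a=\Pi^u_a$ and $b=b_u$.

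*Step 1: The exceptional pieces.* Put $K=|\mathbb K_u|^{0.495}$. Each set $A=A_{a,u}(c_1,\dots,c_{u-1})$ has at most $K^b$ elements.

Given any basis of $\mathbb K_u^b$, such a set can be split into $b$ parts so that the $k$-th part has at most $K$ points on each line parallel to the $k$-th basis vector. This is clear for $b=1$. For $b>1$, consider the lines parallel to the last basis vector. Put into the last part the points on those lines that contain at most $K$ points of $A$. At most $K^{b-1}$ lines remain. Project along the last vector, split the image by induction, and pull back.

Any $b$ of the Vandermonde vectors $\mathbf v_u(a')$, $a'\in[J]$, form a basis. Split $A$ once for every such basis, and let $A^{a'}$ be the union of all the parts assigned to $\mathbf v_u(a')$. Then:

1. $A^{a'}$ has at most $J^bK$ points on each line parallel to $\mathbf v_u(a')$.
2. Each point of $A$ lies outside $A^{a'}$ for fewer than $b$ indices $a'$, because it is assigned to a member of every $b$-element set of indices.

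Let $\Pi_{aa'}$ project onto the span of the $\mathbf w_{a,y}$ with $c_u\in A\setminus A^{a'}$, where $A$ is the set determined by their earlier tags. Property 2 gives the first hypothesis of Lemma 2.

*Step 2: Commutation relations.* Consider one tensor factor $k\le u$, and suppress the subscript $k$. For $g\in\mathbb K_k^{b_k}$, put

$$\xi=\big(g\,\mathbf v(a)^T,\ a\,g\,\mathbf v(a)^T\big),\qquad O_a(g)=C_aT_\xi C_a.$$

Here $T_\xi$ is translation by $\xi$ on $\mathcal M_k$, and $C_a$ is multiplication by $\chi(a\operatorname{tr}Z_1Z_2)$. The operator $O_a(g)$ is a symmetric involution. By (5) and (6), its eigenvalue on a vector of basis $a$ with tag $c$ is $\chi(g^Tc)$.

Let $\xi'$ correspond in the same way to $a'$ and $g'$. Up to a sign, $O_a(g)$ is $T_\xi$ followed by multiplication by $\chi(a\operatorname{tr}(Z_1\xi_2+\xi_1Z_2))$. Thus $O_a(g)$ and $O_{a'}(g')$ commute up to the sign

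$$\chi\big((a+a')\operatorname{tr}(\xi_1\xi_2'+\xi_1'\xi_2)\big)=\chi\big((a+a')^2\,(g^T\mathbf v(a'))\,(g'^T\mathbf v(a))\big). \tag{16}$$

Taking tensor products over $k\le u$, with the identity on the later factors, defines $O_a(g)$ for $g$ in $G=\prod_{k\le u}\mathbb K_k^{b_k}$. The projection onto the vectors of basis $a$ with initial tags $c=(c_1,\dots,c_u)$ is

$$E_a(c)=\frac1{|G|}\sum_{g\in G}\ \prod_{k\le u}\chi_k(g_k^Tc_k)\,O_a(g). \tag{17}$$

*Step 3: Almost orthogonality.* Fix $a\ne a'$, and put

$$G_{a'}=\{g\in G:\ g_k^T\mathbf v_k(a')=0\text{ for all }k\le u\},\qquad F=\prod_{k<u}|\mathbb K_k|.$$

The subgroup $G_{a'}$ has index $F|\mathbb K_u|$. If $g\notin G_{a'}$, then (16) shows that $O_a(g)$ anticommutes with some $O_{a'}(g')$. In that case $E_{a'}(c')O_a(g)E_{a'}(c')=0$. By (17),

$$\|E_a(c)E_{a'}(c')\|^2=\|E_{a'}(c')E_a(c)E_{a'}(c')\|\le\frac1{F|\mathbb K_u|}. \tag{18}$$

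The operators in $O_a(G_{a'})\cup O_{a'}(G_a)$ commute with all operators in $O_a(G)\cup O_{a'}(G)$. We may therefore bound the product in Lemma 2 on each of their joint eigenspaces separately.

On such an eigenspace, $E_a(c)$ vanishes unless $c$ lies in one fixed coset of $\prod_{k\le u}\mathbb K_k\mathbf v_k(a')$. That coset allows $F$ values of $(c_1,\dots,c_{u-1})$. By property 1, $\Pi_a-\Pi_{aa'}$ is there a sum of at most $FJ^bK$ mutually orthogonal projections $E_a(c)$. The same holds with $a$ and $a'$ exchanged. By (18) and the Cauchy–Schwarz inequality,

$$\|(\Pi_a-\Pi_{aa'})(\Pi_{a'}-\Pi_{a'a})\|\le\frac{FJ^bK}{\sqrt{F|\mathbb K_u|}}\le J^b|\mathbb K_u|^{-0.004}\le\frac1J.$$

Here we used $F\le|\mathbb K_u|^{1/999}$ and $|\mathbb K_u|^{0.004}\ge2^{4\eta}\ge J^{b+1}$. This is the second hypothesis of Lemma 2. ∎

### B. A Deterministic Matrix Bernstein Inequality

Fix $R,\beta>0$ and a matrix size $S'\le m$. Call a map $\phi$ from $\mathbb F_p$ to the Hermitian $S'\times S'$ matrices *admissible* if, for uniform $x\in\mathbb F_p$,

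$$\mathbb E\,\phi(x)=0,\qquad\max_x\|\phi(x)\|\le R,\qquad\|\mathbb E\,\phi(x)^2\|\le\beta.$$

The next lemma shows that the fixed indices (10) imitate $m$ independent samples for all admissible maps simultaneously. The loss is of order $J^2=m^{2/t}$.

**Lemma 4.** *Let $\phi_{\mathbf a}$, $\mathbf a\in[J]^t$, be admissible. Let $D_j(a,y)$ be arbitrary unitary $S'\times S'$ matrices, and put $D_{\mathbf a,\mathbf y}=D_1(a_1,y_1)\cdots D_t(a_t,y_t)$. Then*

$$\Big\|\sum_{\mathbf a,\mathbf y}D_{\mathbf a,\mathbf y}^H\,\phi_{\mathbf a}(\theta_{\mathbf a,\mathbf y})\,D_{\mathbf a,\mathbf y}\otimes\mathbf w_{\mathbf a,\mathbf y}\mathbf w_{\mathbf a,\mathbf y}^T\Big\|\le2\kappa^tJ^2\big(\sqrt{m\beta}+R\big). \tag{19}$$

*Proof:* Put $\rho=\sqrt{m\beta}+R$. Let $\Delta_j$ be the supremum of the left side of (19), over all admissible maps and unitaries, when only levels $1,\dots,j$ are used. Then $\Delta_0\le R\le\rho$. It suffices to prove

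$$\Delta_j\le J^2\rho+\kappa\Delta_{j-1}. \tag{20}$$

In the rest of the proof, $\mathbf a$ and $\mathbf y$ refer to the first $j-1$ levels. For $a\in[J]$, $x\in\mathbb F_p$ and a polynomial $Q$ of degree less than $r=r_j$, define

$$\Phi_{\mathbf a,a}(x)=\sum_{\mathbf y}D_{\mathbf a,\mathbf y}^H\,\phi_{(\mathbf a,a)}(\theta_{\mathbf a,\mathbf y}+x)\,D_{\mathbf a,\mathbf y}\otimes\mathbf w_{\mathbf a,\mathbf y}\mathbf w_{\mathbf a,\mathbf y}^T,$$

$$W_a(Q)=\sum_{\mathbf a}\Phi_{\mathbf a,a}\big(Q(\langle\mathbf a\rangle)\big).$$

A translate of an admissible map is admissible. Hence

$$\|W_a(Q)\|\le\Delta_{j-1}\quad\text{for every }Q. \tag{21}$$

We now obtain a better bound for most $Q$. The matrix $\Phi_{\mathbf a,a}(x)$ is block diagonal with respect to the basis $\{\mathbf w_{\mathbf a,\mathbf y}\}_{\mathbf y}$. For uniform $x$, it therefore has mean zero, norm at most $R$, and second moment of norm at most $\beta$. By (7), its dimension is at most $P=P_j$.

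The matrix Bernstein inequality [23] states that a sum $W$ of independent centered Hermitian $n\times n$ matrices, each of norm at most $R$, satisfies

$$\mathbb P(\|W\|\ge\lambda)\le2n\exp\Big(-\frac{\lambda^2/2}{\|\mathbb EW^2\|+R\lambda/3}\Big).$$

If the arguments of the $\Phi_{\mathbf a,a}$ were independent and uniform, their sum $W$ would thus satisfy $\mathbb P(\|W\|\ge\lambda\rho)\le2Pe^{-\lambda/3}$ for all $\lambda\ge0$. Integration gives

$$\mathbb E\operatorname{tr}W^r\le2P^2(3r\rho)^r.$$

This moment depends only on the joint laws of at most $r$ arguments. The points $\langle\mathbf a\rangle$ are distinct in $\mathbb F_p$, so the values of a uniformly random $Q$ at them are uniform and $r$-wise independent. The same moment bound therefore holds for $W_a(Q)$.

Let $\mathcal B_a=\{Q:\|W_a(Q)\|>J\rho\}$. Since $r$ is even, Markov's inequality bounds the density of $\mathcal B_a$ by $2P^2(3r/J)^r$. We have $3r\le\sqrt J$ because $r=O_t(1)$. Moreover, $p\le J^{4t}$ and $p^r\ge P^{q-2}$, so

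$$J^{r/2}\ge P^{(q-2)/(8t)}\ge P^4.$$

The density of $\mathcal B_a$ is thus at most $2P^{-2}\le1/(2P)$.

The operator for $j$ levels is a sum over $a$ and $y$ of a unitary conjugate of $W_a(Q^{(j)}_{a,y})$, tensored with the projection onto $\mathbf w^{(j)}_{a,y}$. Each conjugate lies between plus and minus its norm times the identity. Using (21), the norm of the sum is at most

$$\Big\|J\rho\sum_{a,y}\mathbf w_{a,y}\mathbf w_{a,y}^T+\Delta_{j-1}\sum_a\sum_{y:\,Q_{a,y}\in\mathcal B_a}\mathbf w_{a,y}\mathbf w_{a,y}^T\Big\|.$$

The first sum equals $J\mathbf I$, and the second is at most $\kappa\mathbf I$ by Lemma 3. This proves (20). ∎

### C. Restricted Isometry and Estimation Error

**Theorem 1.** *For every $\varepsilon\in(0,1/2]$ there is a constant $C=C(\varepsilon)$ with the following property. Let $N_0$ be prime, $L\le N_0$, $\delta\in(0,1)$ and $S\ge\max\{2,\log L\}$, and suppose that*

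$$(2S/\delta)^C\le N_T\le N_0^{1-\varepsilon}. \tag{22}$$

*Then Algorithm 1 runs in deterministic time polynomial in $N_0$. It returns*

$$N_{tr}\le C\,(S/\delta^2)^{1+\varepsilon}N_T \tag{23}$$

*distinct tones and training vectors with entries $\pm N_{tr}^{-1/2}$. For every unitary $\mathbf A$, the resulting matrix $\mathbf X$ in (1) is $\mathrm{BRIP}(S,\delta)$.*

*Proof:* We first check that the algorithm is well defined. Since $t/(t-4)\le1+\varepsilon$, we have

$$144S/\delta^2\le m=O_\varepsilon\big((S/\delta^2)^{1+\varepsilon}\big).$$

As $N_{tr}<2mN_T$, this gives (23). For large $C$, (7) and (22) give $d_*\le N_T$ and $8m^7<N_T^\varepsilon$.

By Hoeffding's lemma, a uniformly random next base tone multiplies (12) by at most $e^{1/(8m^2)}$ in expectation. The greedy choice therefore ends with a value of at most $2Le^{p/(8m^2)}$. Since $\log(4L)\le3S$ and $p\ge m^3$,

$$|\operatorname{Re}z_\ell|,\ |\operatorname{Im}z_\ell|\le2m\log(4L)+\frac p{4m}\le\frac p{3m}.$$

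This proves (11), with enough slack to evaluate (12) at polynomial precision.

For $i<i'$, the equality $n_i=n_{i'}$ requires $s(x)-s(x')\equiv\gamma(i'-i)\pmod{N_0}$ for some $x,x'\in\mathbb F_p$. Because $N_0$ is prime, this excludes at most

$$p^2N_{tr}\le8m^7N_T<N_0$$

values of $\gamma$. Hence Step 6 succeeds. All the auxiliary fields and primes have size $O(N_T)$ and can be found by exhaustive search, so the running time is polynomial.

To prove (2), fix a set $\mathcal S$ of at most $S$ delays. Put $\mathbf u(n)=(\omega^{n\ell})_{\ell\in\mathcal S}$ and

$$\psi(x)=\overline{\mathbf u(s(x))}\,\mathbf u(s(x))^T,\qquad\Psi=\mathbb E\,\psi(x),\qquad\phi(x)=\psi(x)-\Psi.$$

By (11), $\|\Psi-\mathbf I\|\le S/m\le\delta/2$. Both $\psi(x)$ and $\Psi$ lie between $0$ and $S\mathbf I$, and $\mathbb E\phi^2\preceq S\Psi\preceq2S\mathbf I$. Thus $\phi$ is admissible with $R=S$ and $\beta=2S$.

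Let $\mathbf h$ be supported on $\mathcal S$. Form $\mathbf g$ by padding each $\mathbf A\mathbf h_\ell$, $\ell\in\mathcal S$, with zeros to length $N'$. Let $E_i$ project onto $\mathbf w_{\mathbf a,\mathbf y}\otimes\mathbf f_{y_0}$, and put $\Omega=\operatorname{diag}\mathbf u(\gamma)$. Then $\|\mathbf g\|=\|\mathbf h\|$ and $\sum_iE_i=m\mathbf I$. By (1) and (13), $\|\mathbf X\mathbf h\|^2-\|\mathbf h\|^2$ is the quadratic form at $\mathbf g$ of

$$\frac1m\sum_i\Omega^{-i}(\Psi-\mathbf I)\Omega^i\otimes E_i+\frac1m\sum_i\Omega^{-i}\phi(\theta_{\mathbf a,\mathbf y})\Omega^i\otimes E_i.$$

The first term has norm at most $\delta/2$. The second is block diagonal in $y_0$. By (8), $\Omega^i$ is a product of one unitary for each level and one depending only on $y_0$. Lemma 4 therefore bounds the norm of each block by

$$\frac{2\kappa^tJ^2(\sqrt{2Sm}+S)}m\le6\kappa^t\sqrt{\frac S{J^{t-4}}}\le\frac\delta2.$$

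This proves (2). ∎

The estimation guarantee follows by the usual RIP argument [5], [20]. Let $\varrho_S(\mathbf h)$ be the sum of the norms of all but the $S$ largest blocks of $\mathbf h$.

**Corollary 1.** *Assume the hypotheses of Theorem 1 with $(3S,0.3)$ in place of $(S,\delta)$, and use the resulting design. With probability at least $1-N_RLe^{-N_T}$ over the noise, the estimate (3) for every angle of arrival satisfies*

$$\|\widehat{\mathbf h}-\mathbf h\|^2\le C_0\Big(SN_T\sigma^2+\frac{\varrho_S(\mathbf h)^2}S\Big),$$

*where $C_0$ is an absolute constant.*

*Proof:* Put $\lambda=2\sigma\sqrt{N_T}$. Each $\mathbf X_\ell$ has orthonormal columns, so $\mathbb P(\|\mathbf X_\ell^H\mathbf z\|>\lambda)\le e^{-N_T}$. Outside these events, $\mathbf h$ is feasible in (3). The error $\mathbf e=\widehat{\mathbf h}-\mathbf h$ then satisfies $\|\mathbf X_\ell^H\mathbf X\mathbf e\|\le2\lambda$ for all $\ell$.

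Let $\mathbf e^0$ be the restriction of $\mathbf e$ to the $S$ largest blocks of $\mathbf h$. Divide the other blocks of $\mathbf e$, in decreasing order of norm, into groups $\mathbf e^1,\mathbf e^2,\dots$ of size $S$. Put $\mathbf e'=\mathbf e^0+\mathbf e^1$. Minimality in (3) gives

$$\Sigma:=\sum_{k\ge2}\|\mathbf e^k\|\le\frac{\|\mathbf e-\mathbf e^0\|_{2,1}}{\sqrt S}\le\|\mathbf e'\|+\frac{2\varrho_S(\mathbf h)}{\sqrt S}.$$

The block RIP gives

$$0.7\|\mathbf e'\|^2\le|\langle\mathbf X\mathbf e',\mathbf X\mathbf e\rangle|+0.3\|\mathbf e'\|\Sigma\le\big(2\lambda\sqrt{2S}+0.3\Sigma\big)\|\mathbf e'\|.$$

Combine these bounds with $\|\mathbf e\|\le\|\mathbf e'\|+\Sigma$. ∎

Theorem 1 also has a consequence for hierarchical sparsity [24], in which no block needs to be dense. Call every scalar $0$-level $s$-sparse. A vector in $\mathbb C^{n^h}$ is *$h$-level $s$-sparse* if at most $s$ of its $n$ consecutive blocks are nonzero and each block is $(h-1)$-level $s$-sparse. Such a vector has up to $k=s^h$ nonzero entries. The matrices in the next statement are not required to have the form (1).

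**Corollary 2.** *Fix $\varepsilon\in(0,1/2]$, $\delta\in(0,1)$ and an integer $h\ge C(\varepsilon)/\varepsilon$. For $\max\{2,\log n\}\le s\le n$, one can construct in deterministic polynomial time a matrix with $O(k^{1+2\varepsilon})$ rows that satisfies (2) on all $h$-level $s$-sparse vectors.*

*Proof:* Put $\delta'=\delta/(3h)$. Let $\mathbf B_0$ embed $\mathbb C$ isometrically in dimension $\lceil(2s/\delta')^C\rceil$. Define $\mathbf B_j=\mathbf X^{(j)}(\mathbf I_n\otimes\mathbf B_{j-1})$. Here $\mathbf X^{(j)}$ is the $\mathrm{BRIP}(s,\delta')$ matrix of Theorem 1 with $L=n$, with $N_T$ equal to the number of rows of $\mathbf B_{j-1}$, and with $N_0$ the least prime above $\max\{n,N_T^2\}$.

By induction, $\mathbf B_h$ changes the squared norm of an $h$-level $s$-sparse vector by a factor between $(1-\delta')^h$ and $(1+\delta')^h$. It has $O(s^{C+h(1+\varepsilon)})=O(k^{1+2\varepsilon})$ rows. ∎

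In the regime (22), these results have three implications. First, the per-antenna overhead in (23) matches the lower bound (4), up to the exponent $\varepsilon$ and a constant, whenever $L\ge S/\delta^2$. Second, the training has the same binary alphabet as Rademacher training, and the guarantee covers every delay support and every angular profile. Third, for $S$-block-sparse channels, the error in Corollary 1 is within an absolute constant of $SN_T\sigma^2$, the least-squares error of an orthogonal design with known delays.

The result also has limitations. The exponent of $S$ that the proof requires in (22) is exponential in $1/\varepsilon^2$, so Algorithm 1 is not a proposal for arrays of practical size. Nor does Theorem 1 give a nearly optimal explicit RIP for unstructured sparsity. Keeping one column from each block yields an ordinary RIP matrix of order $S$ with $N_{tr}$ rows, so extending the theorem to $N_T=S^{o(1)}$ would solve that open problem as well.

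## VI. Conclusion

For delay-sparse MIMO-OFDM channels with a prime number of subcarriers, $S\ge\max\{2,\log L\}$ and an array size in the range (22), deterministic tones and binary training achieve a two-sided restricted isometry with $O(S^{1+\varepsilon})$ pilots per antenna for any fixed isometry constant. The construction rests on chirp bases in which any small sets of labels have bounded total weight, however many bases there are. It remains open whether the exponent in the array size can be made independent of $\varepsilon$, and whether the factor $S^\varepsilon$ can be removed.
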